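# Lower Bounds for Strong Connectors Close to Bibranchings, and Their Tightness

Claude

*Autonomous unpublished manuscript*

A strong connector for a digraph $D_0$ is a set of new arcs that makes $D_0$ strongly connected. Bibranchings arise when every source of $D_0$ is joined to every sink. Let $\kappa$ be the largest number of disjoint source–sink pairs that are joined by no path. We show that, under the Set Cover Conjecture, a minimum strong connector cannot be found in time $(2-\varepsilon)^{\kappa}n^{O(1)}$, even for unit weights, and that the weighted case $\kappa=1$ is already as hard as finding a minimum-weight directed cycle. For polynomially bounded integer weights, we give randomized algorithms that limit any improvement of the first bound. Up to polynomial factors, they take time $2^k$ if there are $k$ sources and one of them reaches every sink, which matches the lower bound; time $5^\kappa$ if there are more than $\kappa$ sources and more than $\kappa$ sinks; and time $\kappa^{O(\kappa)}$ in general.

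## 1. INTRODUCTION

Let $D_0=(V,A_0)$ and $D=(V,A)$ be directed graphs. A *strong connector* is a set $B\subseteq A$ for which $(V,A_0\cup B)$ is strongly connected (*strong*, for short). The arcs of $A_0$ are called *free*. We consider the following problem.

*Given:* $D_0$, $D$, and a weight function $w:A\to\{0,1,\dots,W\}$, where $W\ge1$.

*Find:* a strong connector $B$ of minimum weight $w(B)$.

Put $n=|V|$ and $m=|A|$. We assume that a strong connector exists, that $D_0$ is acyclic (contract its strong components), that $n\ge2$, and that there are no parallel arcs. Let $S$ be the set of sinks of $D_0$, let $T$ be its set of sources, and put $n'=\min\{|S|,|T|\}$.

Two special cases are classical. If $(S,T)$ partitions $V$ and $A_0=T\times S$, then $B$ is a strong connector exactly when it leads from each vertex of $S$ into $T$ and from $S$ to each vertex of $T$. Such a set is a *bibranching* [14]. Keijsper and Pendavingh [10] find one of minimum weight in time $O(n'(m+n\log n))$, and Babenko [2] gives a scaling algorithm. If $A_0=\emptyset$, the problem contains the Hamiltonian cycle problem and is NP-hard [8].

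We ask how far one can move from the first case towards the second. A source *misses* a sink if $D_0$ has no path from the former to the latter. (An isolated vertex is both a source and a sink, and does not miss itself.) The *defect* $\kappa$ is the largest number of pairs $(t_i,s_i)$, with distinct sources $t_i$ and distinct sinks $s_i$, such that $t_i$ misses $s_i$. Thus $0\le\kappa\le n'$. The digraphs of defect zero are the source–sink connected ones, for which Schrijver proved polynomial solvability [14], [15, Chapter 57].

Our lower bounds are as follows.

**Theorem 1.** *Restrict the problem to instances in which one source reaches every sink and $|T|=n'=\kappa+1$.*

*(a) Set Cover on $k$ elements reduces in polynomial time to the case of unit weights and $\kappa=k$. Hence this case has no algorithm with running time $(2-\varepsilon)^\kappa n^{O(1)}$, for any $\varepsilon>0$, unless the Set Cover Conjecture fails. Its decision version has no kernel of size polynomial in $\kappa$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

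*(b) Finding a minimum-weight cycle in a digraph with nonnegative integer weights reduces in linear time to the case $\kappa=1$, $n'=2$.*

The Set Cover Conjecture [5] states that for each $\varepsilon>0$ there is a $\Delta$ such that Set Cover on $k$ elements, with sets of size at most $\Delta$, cannot be solved in time $O((2-\varepsilon)^k)$. We take it to include randomized algorithms. By (b), extending the time bound of [10] to defect one would give an $O(m+n\log n)$ algorithm for minimum-weight directed cycles. We know of no such algorithm even for detecting a triangle.

The two reductions are short. Most of the paper is spent on showing how little room there is to strengthen (a).

**Theorem 2.** *A minimum-weight strong connector can be found, with probability at least $2/3$, in time $(nW)^{O(1)}$ multiplied by*

*(a) $2^{|T|}$, if some source reaches every sink;*

*(b) $5^\kappa$, if $\kappa<n'$;*

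*(c) $(n')^{O(n')}$, for every instance.*

Suppose that the weights are polynomially bounded. Then Theorems 1(a) and 2(a) show that, under the conjecture, the optimal base on the instances of Theorem 1 is exactly 2. Parts (b) and (c) together give randomized time $\kappa^{O(\kappa)}n^{O(1)}$ on all instances. So no lower bound of the form $n^{\Omega(\kappa)}$ or $n^{\Omega(n')}$ can hold for such weights.

The closest earlier results take the number $p$ of added arcs as the parameter. Klinkby, Misra, and Saurabh [11] obtained time $2^{O(p\log p)}n^{O(1)}$. Koana and Kumabe [12] obtained single-exponential time and a polynomial kernel. For the unweighted problem with $A_0=\emptyset$, time $2^nn^{O(1)}$ is achieved in [9]. Since $p\ge\max\{|S|,|T|\}$, these bounds are exponential in $n$ even for ordinary branchings, where $n'=1$. Our theorems show that, for small weights and with randomization, fixed-parameter tractability survives when $p$ is replaced by $n'$ or $\kappa$, whereas polynomial kernels presumably do not.

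Some preliminaries are needed. For $P\subsetneq V$, an *in-forest on $P$* is an arc set without directed cycles that consists of one arc leaving each vertex of $P$. It leads from every vertex of $P$ to $V\setminus P$. An *out-forest on $P$* is defined in the same way with entering arcs.

All algebra is in characteristic two. For a family of variables $x_a$ we write $x^I=\prod_{a\in I}x_a$. Let $e_v$ be the unit vectors indexed by $P$, and put $e_v=0$ for $v\notin P$. The directed matrix-tree theorem says that for every loopless arc set $A'$,

$$\det\sum_{a=(u,v)\in A',\ u\in P}x_a\,e_u(e_u+e_v)^{\top}=\sum_I x^I, \tag{1}$$

where $I\subseteq A'$ ranges over the in-forests on $P$.

Combining (1) with inclusion–exclusion to force vertices not to be leaves is an idea of Björklund, Kaski, and Koutis [4]. The proof of Theorem 2(c) uses the cycle contractions of the branching algorithm [7], as in Phase 1 of [10]. It also uses the easy direction of Lovász's criterion for shrinking a hypergraph to a forest [13], and the representation of forests by variables of square zero (cf. [1]).

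## 2. LOWER BOUNDS

Both constructions have a source $t_0$ with a free arc to every sink. Each further source has a single free arc, leading to one particular sink $p_0$. These sources must be entered from the vertices of a long path from $p_0$ to $t_0$, which we call the *rail*. A rail vertex used for this purpose leads back to $p_0$, so the connector has to pay for a way past it.

**Set Cover.** Let $U_1,\dots,U_r$ be nonempty sets with union $\{1,\dots,k\}$. The vertices are:

- sources $t_0,t_1,\dots,t_k$;
- sinks $p_0,\dots,p_r$, and $c_{ij}$ for $1\le i\le r$ and $j\in U_i$;
- further vertices $b_1,\dots,b_r$.

The free arcs go from $t_0$ to every sink and every $b_i$, and from each of $t_1,\dots,t_k,b_1,\dots,b_r$ to $p_0$.

The rail visits $p_0,\dots,p_r,t_0$ in this order, and visits the vertices $c_{ij}$, $j\in U_i$, between $p_{i-1}$ and $p_i$. The set $A$ consists of the rail arcs, the *bypasses* $p_{i-1}\to b_i\to p_i$, and the arcs $(c_{ij},t_j)$. All weights are one. There are at least $k$ sinks other than $p_0$, so $\kappa=k$ and $n'=k+1$.

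**Claim 1.** *The minimum size of a strong connector is $|S|+\tau$, where $\tau$ is the minimum size of a set cover.*

*Proof.* Let $C$ be the index set of a cover. Take the bypass for each $i\in C$. For each element $j$, take one arc $(c_{ij},t_j)$ with $i\in C$. Give every sink that still has no leaving arc its rail arc. This makes $|S|+|C|$ arcs. Every $p_i$ now reaches $t_0$, every vertex other than $t_0$ reaches some $p_i$, and $t_0$ reaches every vertex.

Conversely, let $B$ be a strong connector, and take a simple $p_0$–$t_0$ path in $A_0\cup B$. Each free arc leaves $t_0$ or enters $p_0$, so the path uses none. Hence it follows the rail, except for the bypasses in some index set $C$.

For each sink, count one arc of $B$ leaving it, choosing the arc of the path when the sink is on the path. Next count the arcs $(b_i,p_i)$ for $i\in C$. Finally, suppose that $j$ is not covered by $C$. Then $B$ contains some arc $(c_{ij},t_j)$. Its tail is on the path, so it has not been counted. If $u$ elements are uncovered, we obtain $|B|\ge|S|+|C|+u\ge|S|+\tau$. ∎

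This proves the reduction and the time bound in Theorem 1(a). The statement on kernels follows because Set Cover, which is NP-complete, has no kernel polynomial in the number of elements unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [6].

**Minimum-weight cycles.** We adapt the weighted detours used for replacement paths in [16]. Let $G$ be a loopless digraph on $\{1,\dots,N\}$ with arc lengths $\ell\ge0$. Put $K=1+\sum_a\ell(a)$ and $L=(N+1)K$.

The sources are $t_0$ and $t_1$. The sinks are $p_0,\dots,p_N$, $c_1,\dots,c_N$, and the vertices of $G$. The free arcs go from $t_0$ to every sink and from $t_1$ to $p_0$. The rail is $p_0,c_1,p_1,\dots,c_N,p_N,t_0$. Each arc of $A$ has weight $L$ plus a surcharge:

| Arcs | Surcharge |
|---|---|
| rail arcs, $(c_i,t_1)$ and $(i,p_0)$ for $1\le i\le N$ | $0$ |
| each arc $(u,v)$ of $G$ | $\ell(u,v)$ |
| $(p_{u-1},v)$ for each arc $(u,v)$ of $G$ | $(N-u)K+\ell(u,v)$ |
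| $(v,p_v)$ for $1\le v\le N$ | $vK$ |

**Claim 2.** *There is a strong connector of weight less than $(|S|+1)L$ if and only if $G$ has a cycle. In that case the optimum is $|S|L+NK+\ell^*$, where $\ell^*$ is the minimum length of a cycle.*

*Proof.* Given a cycle $i,v_1,\dots,v_q,i$, take the path $p_{i-1},v_1,\dots,v_q,i,p_i$ and the arc $(c_i,t_1)$. Give the other sinks on the rail their rail arcs, and give the other vertices of $G$ their arcs to $p_0$. This is a strong connector with $|S|$ arcs. Its surcharge is $NK$ plus the length of the cycle, which is less than $L$.

Conversely, a connector of weight less than $(|S|+1)L$ has exactly one arc leaving each sink, and has surcharge less than $(N+1)K$. It contains some arc $(c_i,t_1)$, so its simple $p_0$–$t_0$ path avoids $c_i$. This path first leaves the rail at some $p_{u-1}$ with $u\le i$, and later uses an arc $(v,p_v)$ with $v\ge i$. These two arcs have surcharge at least $(N-u+v)K$. Hence $u=v=i$, and no other arc of the form $(v',p_{v'})$ is used. Between the two arcs the path therefore stays in $G$, and it determines a cycle through $i$. The surcharge is at least $NK$ plus the length of that cycle. ∎

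The instance has linear size, $\kappa=1$ and $n'=2$. This proves Theorem 1(b).

## 3. ALGORITHMS

Write $\mathrm{opt}$ for the minimum weight of a strong connector. For each case of Theorem 2, we construct a list of polynomials over $\mathrm{GF}(2)$, in a variable $\lambda$ and further variables, with the following property.

**(P)** The smallest exponent of $\lambda$ that occurs in any polynomial of the list is $\mathrm{opt}$.

The polynomials are evaluated in Section 4.

We first remove the vertices that are neither sources nor sinks, by a standard splitting-off argument. Replace each isolated vertex of $D_0$ by a source $t$ and a sink $s$, with a free arc $(t,s)$ and an arc $(s,t)\in A$ of weight zero. Let $t$ inherit its arcs. Now $S\cap T=\emptyset$, and the optimum and the missing pairs are unchanged. Let $d(u,v)$ be the distance in $A_0\cup A$, where free arcs have length zero.

**Lemma 1.** *The minimum $d$-weight of a strong digraph with vertex set $S\cup T$ is $\mathrm{opt}$.*

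*Proof.* Given such a digraph, replace its arcs by shortest paths. This gives a strong connector, as every vertex lies on a free path from a source to a sink.

For the converse, let $G$ be any strong digraph containing vertices $t\ne v$ with $d(t,v)=0$. To *shift $v$ to $t$*, keep the first arc of a simple $v$–$t$ path in $G$, and replace every other arc $(v,x)$ by $(t,x)$, discarding loops. The digraph stays strong, its $d$-weight does not increase, and $v$ gets out-degree one.

Start with $G=(V,A_0\cup B)$ for an optimal $B$, and let $v\notin S\cup T$. Shift $v$ to a source that reaches it in $D_0$. Then apply the reversed operation to the arcs entering $v$, using a sink that $v$ reaches in $D_0$. Now $v$ has in-degree and out-degree one, and it can be bypassed by the triangle inequality. Repeat this for all such $v$. ∎

From now on $V=S\cup T$, all arcs between distinct vertices are available, and we look for a strong digraph of minimum $d$-weight. For a variable $x_a$ indexed by an arc, put $\bar x_a=x_a\lambda^{d(a)}$, and similarly for other letters.

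### One source reaches every sink

Let $t_0$ be this source, and put $X=T\setminus\{t_0\}$.

**Claim 3.** *The value $\mathrm{opt}$ is the minimum of $d(I)+d(J)$ over all choices of*

1. *a set $X_1\subseteq X$;*
2. *an in-forest $I$ on $S\cup X_1$ that has all heads in $S\cup X_1\cup\{t_0\}$ and enters every vertex of $X_1$;*
3. *an out-forest $J$ on $X\setminus X_1$.*

*Proof.* Given such a choice, add all arcs of weight zero to $I\cup J$. Every sink reaches $t_0$ along $I$, and hence so does every source. In the other direction, $t_0$ reaches all sinks. Walking backwards along $I$ from a vertex of $X_1$ leads to a sink, and $J$ reaches the remaining vertices. So the digraph is strong.

Conversely, choose an in-forest on $V\setminus\{t_0\}$ in an optimal digraph. Let $X_1$ consist of the vertices of $X$ reached from $S$ along this forest, and let $I$ be its restriction to tails in $S\cup X_1$. Choose any out-forest $J$ on $X\setminus X_1$ in the same digraph. The heads of $I$ and of $J$ are different, so $I\cap J=\emptyset$. ∎

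For $Y\subseteq X$, call an arc *allowed* if its head is in $S\cup Y\cup\{t_0\}$. Let $L_Y$ be the matrix of (1) for $P=S\cup Y$, the allowed arcs, and the variables $\bar x_a$. For $v\in X\setminus Y$, let $\sigma_v$ be the sum of $\bar x_a$ over the allowed arcs leaving $v$. Take the analogous matrix for out-forests on $X\setminus Y$, with all arcs and variables $\bar y_a$, and add $\sigma_v$ to the diagonal entry of each $v$. Call the result $N_Y$. Expanding along the added entries gives

$$\det N_Y=\sum_{Y\subseteq X_1\subseteq X}\ \prod_{v\in X_1\setminus Y}\sigma_v\sum_{J\text{ on }X\setminus X_1}\bar y^J .$$

The product $\det L_Y\prod_{v\in X_1\setminus Y}\sigma_v$ enumerates the in-forests on $S\cup X_1$ that consist of allowed arcs. Consider

$$\sum_{Y\subseteq X}\det L_Y\det N_Y. \tag{2}$$

A triple $(X_1,I,J)$, where $I$ has all heads in $S\cup X_1\cup\{t_0\}$, is counted $2^j$ times in (2), with $j$ the number of vertices of $X_1$ that $I$ does not enter. So exactly the triples of Claim 3 survive, and they have distinct monomials. The single polynomial (2) satisfies (P).

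### Small defect

Suppose that $\kappa<n'$. By Kőnig's theorem, some set $X$ of $\kappa$ vertices meets all missing pairs. The sets $S'=S\setminus X$ and $T'=T\setminus X$ are nonempty, and $d(t,s)=0$ for $t\in T'$ and $s\in S'$.

For $Y\subseteq X$, let $g(Y)$ be the minimum weight of an arc set that gives a strong digraph when $V\setminus Y$ is contracted to one vertex. For a partition $(X_0,X_1,X_2)$ of $X$, with empty classes allowed, put $P=S'\cup X_1$ and $Q=T'\cup X_2$. Call a pair $(I,J)$ of arc sets inside $P\cup Q$ *admissible* if

1. $I$ is an in-forest on $P$ that enters every vertex of $X_1$, and
2. $J$ is an out-forest on $Q$ that leaves every vertex of $X_2$.

In particular, $I\cup J$ is then a bibranching for the partition $(P,Q)$.

**Claim 4.** *The value $\mathrm{opt}$ is the minimum of $d(I\cup J)+g(X_0)$ over all partitions and admissible pairs.*

*Proof.* In an admissible pair, every vertex of $P$ is reached from $S'$ along $I$, and every vertex of $Q$ reaches $T'$ along $J$. As $I\cup J$ is a bibranching, every vertex of $P\cup Q$ is reached from $S'$ and reaches $T'$. The arcs $T'\times S'$ of weight zero now make $P\cup Q$ strong, and $X_0$ is attached at cost $g(X_0)$.

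Conversely, take an optimal digraph. Choose in it an in-forest on $V\setminus T'$. Let $X_1$ consist of the vertices of $X$ reached from $S'$ along this forest, and restrict the forest to $P$ to get $I$. Then choose in the digraph an out-forest on $V\setminus P$. Let $X_2$ consist of the vertices of $X\setminus X_1$ that reach $T'$ along it, and restrict it to $Q$ to get $J$. The pair $(I,J)$ is admissible. The arcs of the digraph with an end in $X_0$ are not in $I\cup J$, and they have total weight at least $g(X_0)$. ∎

Fix a partition, and now index the unit vectors by $P\cup Q$. Let $e_v^P$ be $e_v$ if $v\in P$ and zero otherwise, and define $e_v^Q$ likewise. With $a=(u,v)$ ranging over the arcs inside $P\cup Q$, put

$$M=\sum_{u\in P}\bar x_a\,e_u(e_u+e^P_v)^\top+\sum_{v\in Q}\bar y_a\,(e_v+e^Q_u)e_v^\top+\sum_{u\in P,\,v\in Q}\big(\bar z_a\,e_ue_v^\top+\gamma_a\,e_ve_u^\top\big).$$

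By the Cauchy–Binet formula, the monomials of $\det M$ correspond to the sets of rank-one terms whose left vectors form a basis and whose right vectors form a basis. Each of these vectors is supported in $P$ or in $Q$.

Consider such a set. The tails of its $x$- and $z$-arcs run through $P$ exactly once, and the heads of its $y$- and $z$-arcs run through $Q$ exactly once. A cycle of $x$-arcs would have dependent right vectors, and a cycle of $y$-arcs would have dependent left vectors. So the $x$- and $z$-arcs form an in-forest $I$ on $P$, the $y$- and $z$-arcs form an out-forest $J$ on $Q$, and the exponent of $\lambda$ is at least $d(I\cup J)$.

Conversely, for any such forests the monomial $\bar x^{I\setminus J}\bar y^{J\setminus I}\bar z^{I\cap J}\gamma^{I\cap J}$ occurs, since both of its vector systems are triangular in suitable orders. Its exponent is $d(I\cup J)$.

For $Y\subseteq X_1\cup X_2$, obtain $M_Y$ by putting $x_a=0$ when the head of $a$ is in $Y\cap X_1$, and $y_a=0$ when the tail of $a$ is in $Y\cap X_2$. By the same parity argument as before, exactly the monomials belonging to admissible pairs survive in

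$$\lambda^{g(X_0)}\sum_{Y\subseteq X_1\cup X_2}\det M_Y. \tag{3}$$

By Claim 4, the polynomials (3), one for each partition, satisfy (P).

### Few sources

After reversing all arcs if necessary, let $k=|T|=n'$. We may assume $k\ge2$, since a single source reaches every sink. In the two preceding cases, entering a source from a suitable sink was enough to make it reachable. Now it matters from which other sources it is reached.

Give each sink $v$ a *colour* $c(v)\in T$ with $d(c(v),v)=0$, and put $c(t)=t$ for $t\in T$. For each source $t$, add to $S$ a further $k-1$ copies of $t$. They have colour $t$ and the same distances as $t$. By a *forest* we now mean an in-forest on this enlarged set $S$. It consists of $k$ trees, rooted at the sources. A forest is *good* if for every nonempty $Z\subsetneq T$, some tree rooted in $Z$ contains a vertex whose colour is not in $Z$.

**Claim 5.** *The minimum weight of a good forest is $\mathrm{opt}$.*

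*Proof.* Add the arcs $(c(v),v)$ of weight zero to a good forest. Every nonempty $Z\subsetneq T$ is then reached from $T\setminus Z$, so the sources reach each other. Every other vertex is reached from its colour and reaches its root. Identifying the copies with their originals gives a strong digraph of no greater weight.

Conversely, in an optimal digraph shift each original sink $v$ to $c(v)$, as in Lemma 1. The arcs leaving sinks now form $k$ trees rooted at the sources. For each ordered pair $t\ne t'$ of sources, if some arc goes from $t$ into the tree of $t'$, move the tail of one such arc to an unused copy of $t$. Join the remaining copies of $t$ to $t$, and discard the other arcs leaving sources. For any nonempty $Z\subsetneq T$, the union of the trees rooted in $Z$ was entered by an arc, necessarily from a source outside $Z$. So the resulting forest is good. ∎

We next certify goodness by at most $2k-2$ arcs. A *scheme* is an undirected multigraph on $T$ whose edge set $E$ is partitioned into $C_1,\dots,C_q$ in such a way that

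1. after contraction of $C_1\cup\dots\cup C_{i-1}$, the set $C_i$ is a circuit of length at least two, and
2. contraction of all of $E$ leaves one vertex.

Then $\sum_i(|C_i|-1)=k-1$. Hence $|E|\le2k-2$, and there are $k^{O(k)}$ schemes. A *transversal* is a set $U$ consisting of one edge from each $C_i$. For every transversal, $E\setminus U$ is a spanning tree on $T$.

An edge *fits* an arc $(u,v)$ if its ends are $c(u)$ and $c(v)$. A *marking* of a forest $F$ is an injection $\mu:E\to F$ such that each $e$ fits $\mu(e)$. Let $\rho(e)$ be the root of the tree containing $\mu(e)$. Take commuting variables $\epsilon_t$, $t\in T$, with $\epsilon_t^2=0$, and put

$$\Omega(F,\mu)=\sum_{U\text{ transversal}}\ \prod_{e\in E\setminus U}\epsilon_{\rho(e)},\qquad \omega=\sum_{t\in T}\ \prod_{t'\ne t}\epsilon_{t'} .$$

**Lemma 2.** *The element $\Omega(F,\mu)$ is always $0$ or $\omega$. A forest $F$ is good if and only if $\Omega(F,\mu)=\omega$ for some scheme and some marking $\mu$.*

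*Proof.* Choose an edge $f_i\in C_i$ for each $i$. Since the variables have square zero,

$$\Omega(F,\mu)=\prod_{i=1}^q\ \prod_{e\in C_i\setminus\{f_i\}}\big(\epsilon_{\rho(e)}+\epsilon_{\rho(f_i)}\big). \tag{4}$$

View the $k-1$ pairs $\{\rho(e),\rho(f_i)\}$ as the edges of a multigraph on $T$. If it has a loop or a circuit, the corresponding factors sum to zero. Each of them has square zero, so the product vanishes. Otherwise the multigraph is a spanning tree. For each $t$, this tree has exactly one orientation whose heads are the vertices other than $t$, and the product is $\omega$.

Suppose that $\Omega(F,\mu)=\omega$, and that $Z$ violates the definition of a good forest. Choose $t\in T\setminus Z$. The monomial $\prod_{t'\ne t}\epsilon_{t'}$ occurs in $\omega$, so $\rho$ maps some $E\setminus U$ bijectively onto $T\setminus\{t\}$. The $|Z|$ edges mapped into $Z$ have both ends in $Z$, because the trees rooted in $Z$ contain no other colours. This is impossible in the spanning tree $E\setminus U$.

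Now let $F$ be good. We build a scheme while maintaining a partition of $T$, initially into singletons. Suppose that there are at least two classes. For each class $Z$, some tree rooted in $Z$ contains a colour outside $Z$. Hence it contains an arc $a_Z$ whose tail has a colour outside $Z$ and whose head has a colour in $Z$.

Map each class $Z$ to the class of the colour of the tail of $a_Z$. This map has a cycle of length at least two. For each $Z$ on the cycle, put into the next set $C_i$ an edge that fits $a_Z$, and let $\mu$ send this edge to $a_Z$. Then merge the classes of the cycle.

The arcs used in one step are distinct, and afterwards each has both colours in one class. So $\mu$ is injective. The roots $\rho(e)$, $e\in C_i$, lie one in each of the merged classes. By induction, the pairs in (4) chosen so far form a spanning tree on every class. At the end they form a spanning tree on $T$, and $\Omega(F,\mu)=\omega$. ∎

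Fix a scheme. Introduce commuting variables $\theta_e,\eta_e$ of square zero for $e\in E$, and ordinary variables $\xi_{ae}$. For an arc $a$, put

$$\theta(a)=\sum_{e\text{ fits }a}\xi_{ae}\theta_e,\qquad \eta(a)=\sum_{e\text{ fits }a}\xi_{ae}\eta_e .$$

Writing $r_F(a)$ for the root of the tree of $F$ that contains $a$, define

$$\Phi=\sum_{F\text{ forest}}\bar x^F\prod_{a\in F}\big(1+\theta(a)+\eta(a)\,\epsilon_{r_F(a)}\big). \tag{5}$$

Fix a source $t_0$. For each transversal $U$, take the coefficient of $\theta^U\eta^{E\setminus U}\epsilon^{T\setminus\{t_0\}}$ in $\Phi$, and add these coefficients. In the expansion of (5), an assignment of the edges of $E$ to distinct fitting arcs is exactly a marking. So the result is

$$\sum_{(F,\mu):\ \Omega(F,\mu)=\omega}\bar x^F\prod_{e\in E}\xi_{\mu(e)e}. \tag{6}$$

Its monomials are distinct. By Claim 5 and Lemma 2, the polynomials (6), one for each scheme, satisfy (P).

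## 4. COMPLEXITY

We first evaluate the polynomials at given points of a finite field $\mathbb F$ of characteristic two.

Formula (2) requires $2^{|T|}$ determinants. The formulas (3) together require $5^\kappa$ determinants, since a vertex of $X$ lies in $X_0$, or else lies in $X_1$ or $X_2$ and is inside or outside $Y$.

The numbers $g(Y)$ are found by ear decomposition, as in [9]. We have $g(\emptyset)=0$ and

$$g(Y)=\min_{\emptyset\ne Y'\subseteq Y}\big(h(Y',Y)+g(Y\setminus Y')\big),$$

where $h(Y',Y)$ is the least weight of a path or cycle that starts and ends outside $Y$ and has inner vertex set $Y'$. The usual dynamic program over subsets gives the shortest Hamiltonian paths, for all pairs of ends, in all subsets of $X$. So all values $g(Y)$ are found in time $3^\kappa(nW)^{O(1)}$.

It remains to evaluate (5). The matrix-tree theorem does not apply directly, as the factor of an arc depends on the root of its tree. Give $\lambda$, $x_a$ and $\xi_{ae}$ values in $\mathbb F$. Let $R$ be the commutative $\mathbb F$-algebra generated by the $\epsilon_t,\theta_e,\eta_e$, subject only to their squares being zero, and let $\mathfrak m$ be the ideal they generate. There are fewer than $5k$ generators. Hence $\mathfrak m^{5k}=0$, and a ring operation takes $2^{O(k)}$ field operations. In characteristic two, every element of $\mathfrak m$ has square zero. Let $L$ now denote the matrix of (1) for $P=S$ and the values $\bar x_a$.

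**Lemma 3.** *If $L$ is nonsingular, then $\Phi\in R$ can be computed with $2^{O(k)}n^{O(1)}$ field operations.*

*Proof.* Adjoin commuting variables $\psi_u$ of square zero for $u\in S$, and put $\psi_t=\epsilon_t$ for $t\in T$. For $u\in S$, define

$$f_u(\psi)=\sum_{a=(u,v)}\bar x_a\Big((1+\theta(a))(\psi_u+\psi_v)+\eta(a)\psi_u\psi_v\Big).$$

We claim that $\Phi$ is the coefficient of $\psi^S$ in $\prod_{u\in S}f_u$. The summand for $a$ equals

$$\bar x_a\,(\psi_u+\psi_v)\big(1+\theta(a)+\eta(a)\psi_u\big).$$

Expanding the product selects a set $F$ of arcs, one leaving each vertex of $S$. Put $\Pi_F=\prod_{(u,v)\in F}(\psi_u+\psi_v)$. If $F$ has a cycle, then $\Pi_F=0$, as in Lemma 2.

Otherwise $F$ is a forest. Since $(\psi_u+\psi_v)\psi_u=(\psi_u+\psi_v)\psi_v$, we have $\Pi_F\psi_u=\Pi_F\epsilon_t$, where $t$ is the root of the tree of $u$. So the contribution of $F$ is $\Pi_F$ times its term in (5). The coefficient of $\psi^S$ in $\Pi_F$ is one: starting at the leaves, each arc is forced to contribute the variable of its tail. This proves the claim.

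Next we solve the equations $f_u=0$ in $R$. Write $f(\psi)=L\psi+H(\psi)$, where $H$ is a vector of multilinear polynomials in $(\psi_u)_{u\in S}$ with all coefficients in $\mathfrak m$. If two vectors are congruent modulo $\mathfrak m^j$, their images under $H$ are congruent modulo $\mathfrak m^{j+1}$. Therefore the iteration

$$\alpha\leftarrow L^{-1}H(\alpha),$$

started at zero, reaches a fixed point $\alpha\in\mathfrak m^S$ within $5k$ steps. This point satisfies $f(\alpha)=0$.

As $(\psi_u+\alpha_u)^2=0$, the substitution $\psi_u\mapsto\psi_u+\alpha_u$ defines a homomorphism of $R$-algebras. It preserves the coefficient of $\psi^S$, because no smaller monomial can produce $\psi^S$. After the substitution,

$$f_u(\psi+\alpha)=\sum_{v\in S}L^*_{uv}\psi_v+\text{terms of degree two in }\psi,$$

where $L^*$ is the Jacobian matrix of $f$ at $\alpha$. In a product of $|S|$ such expressions, only the linear terms contribute to $\psi^S$. Thus $\Phi$ is the permanent of $L^*$, which in characteristic two equals $\det L^*$. This determinant takes polynomially many ring operations and no divisions [3]. ∎

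We can now finish the proof of Theorem 2. The polynomials (2), (3), (6) and $\det L$ have degree at most $n^{O(1)}W$ in $\lambda$, and degree at most $n^{O(1)}$ in the other variables. Choose $\mathbb F$ of size $(nW)^{O(1)}$, at least eight times as large as both bounds, and give the other variables independent random values. By the Schwartz–Zippel lemma, with probability at least $3/4$ a coefficient of $\lambda^{\mathrm{opt}}$ remains nonzero and, in case (c), $\det L$ remains a nonzero polynomial in $\lambda$.

Recover each polynomial of the list by interpolation in $\lambda$. In case (c), use only points where $L$ is nonsingular, and discard the trial if $\det L$ vanishes identically. By (P), the least exponent found is never below $\mathrm{opt}$, and it equals $\mathrm{opt}$ with probability at least $3/4$. Repeating $O(\log n)$ times makes the error probability at most $1/(3(m+1))$.

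To find a connector, go through the arcs of the original set $A$, and delete an arc whenever the remaining instance is feasible and has the same optimum. This does not change $D_0$. With probability at least $2/3$, all of the at most $m+1$ computed values are correct, and the remaining arcs form a minimum-weight strong connector. The exponential factors in the three cases are $2^{|T|}$, $5^\kappa$, and $k^{O(k)}$ with $k=n'$. Theorem 2 follows. ∎

The lower and upper bounds have the same base only on the instances of Theorem 1. For $\kappa<n'$ we leave a gap between $2^\kappa$ and $5^\kappa$, and for $\kappa=n'$ a gap between $2^\kappa$ and $\kappa^{O(\kappa)}$. We also do not know whether fixed-parameter tractability in $\kappa$ holds without randomization, or for weights given in binary.
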